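# A Lyusternik theorem with exceptional sets for continuity and differentiability, with applications to multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $r$ equations $h(x)=0$ on a convex set $Q\subset\mathbb R^n$, with $k=\dim Q-r\ge1$, under the usual normal cone regularity condition. The Lyusternik theorem of Jiménez and Novo requires $h$ to be continuous near the reference point and Fréchet differentiable at it. We prove that all linearized feasible directions remain attainable when these two requirements fail on a pair of nested sets that are jointly thin in dimensions $k$ and $k+1$, respectively. In particular, the tangent cone formula holds if $h$ is Fréchet differentiable at the point and its discontinuities form a set of topological dimension less than $k$. Such a map can be discontinuous almost everywhere and on every segment. Both dimensions are optimal, the second one for $r\ge2$.

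We also treat maps of class $W^{1,q}$, taken with their Lebesgue values, at a Lebesgue point of the map which is an $L^q$ Lebesgue point of its derivative. The exact range for attainability is $q\ge r$. For continuous maps it is $q>r-1$ if $r\ge3$, and $q\ge1$ if $r\le2$. Fritz–John and Kuhn–Tucker conditions for Pareto optimality follow.

*Keywords:* Lyusternik theorem; Tangent cone; Discontinuous constraints; Topological dimension; Sobolev maps; Multiobjective optimization; Lagrange multipliers

## 1. Introduction

This paper concerns the multiobjective program

$$\text{(P)}\qquad \operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0,\ \ x\in Q,$$

in which $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz, $h:\mathbb R^n\to\mathbb R^r$ and $Q\subset\mathbb R^n$. Our question is how irregular $h$ can be without losing the Lyusternik theorem, on which the multiplier rules for (P) depend.

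Halkin [1] showed that continuous differentiability of $h$ can be replaced by two assumptions: continuity near the point $x_0$ and Fréchet differentiability at $x_0$. Under these assumptions and a regularity condition, Di [2] computed the contingent cone to $\{h=0\}\cap Q$ for closed convex $Q$. Jiménez and Novo [3, Theorem 3.2] allowed any convex $Q$ and proved that all directions in this cone are attainable.

Other work has weakened the assumptions on the objective and the inequalities (Ye [4], Blot [5]). For continuously differentiable data, the regularity condition has been relaxed to constant rank conditions (Bednarczuk, Leśniewski and Rutkowski [6], Andreani, Haeser, Mito and Ramírez [7]). Nonconvex sets have been treated through approximating cones and generalized differentials (Sussmann [8], Motta, Palladino and Rampazzo [9]), within limits shown by Bressan [10].

Halkin's two assumptions, however, have remained the standard ones for a map that is to be replaced by a single linear approximation. Fernández [11] showed that continuity cannot simply be omitted. There are fixed point theorems for some classes of discontinuous maps, such as that of Stallings [12], but we know of no Lyusternik theorem that determines how large the sets on which the two assumptions fail can be. Here we keep the convexity of $Q$ and the regularity condition of [3], and we answer this question. The critical dimensions are $k=\dim Q-r$ for continuity and $k+1$ for differentiability. If $h$ is not Fréchet differentiable at $x_0$, we obtain only one inclusion of the tangent cone formula, the one needed for optimality conditions.

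Several of our tools are classical. Small displacements into polyhedra go back to Alexandroff, and the fact that sets of low dimension cannot block a cube goes back to Mazurkiewicz and to Eilenberg and Otto (see [13]). The control of Sobolev maps on well chosen boundaries of cubes is due to Goffman and Ziemer [14], and is standard in degree theory [15]. For the critical Sobolev exponent, the degree of Brezis and Nirenberg [16] places $0$ in the essential range of a map, whereas we need a point at which the value $0$ is taken.

Section 2 contains the definitions and two auxiliary results. In Section 3 we prove the main theorem (Theorem 3.2), determine the exact Sobolev exponents (Theorem 3.5) and give the examples of sharpness. Sections 4 and 5 derive optimality conditions for (P), with $Q$ convex and with $Q$ arbitrary. Section 6 gives final remarks, including a necessary and sufficient condition on the set of discontinuities in the Fréchet differentiable case.

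## 2. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $B(x,t)$ for the closed Euclidean ball. The symbols cl, ri, aff, cone and lin have their usual meanings, and $\Gamma^*$ is the negative polar of $\Gamma$. The letter $c$ denotes constants that may change from line to line.

The contingent cone and the cone of attainable directions to a set $M$ at $x_0$ are

$$T(M,x_0)=\Big\{v:\liminf_{t\to0^+}\frac{\operatorname{dist}(x_0+tv,M)}t=0\Big\},\qquad A(M,x_0)=\Big\{v:\lim_{t\to0^+}\frac{\operatorname{dist}(x_0+tv,M)}t=0\Big\}.$$

Both are closed. We have $v\in A(M,x_0)$ if and only if there are points $\gamma(t)=x_0+tv+o(t)$ in $M$ for all small $t>0$. For convex $Q$ and $x_0\in Q$, $T(Q,x_0)=\operatorname{cl}\operatorname{cone}(Q-x_0)$ and $N(Q,x_0)=T(Q,x_0)^*$. We put $H=\{x:h(x)=0\}$ and $S=\{x\in H:g(x)\le0\}$.

For $s>0$, the Hausdorff content of a set $X$ is

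$$\mathcal H^s_\infty(X)=\inf\Big\{\sum_i(\operatorname{diam}X_i)^s:\ X\subset\bigcup_iX_i\Big\}.$$

The covering dimension is denoted by $\dim$. Thus $\dim X<k$ means that every finite open cover of $X$ has a finite open refinement in which no point belongs to more than $k$ members. In metric spaces, passing to a subset does not increase $\dim$, and a countable union of compact sets of dimension zero has dimension zero (see [13]).

We use the Poincaré–Miranda theorem [17]: a continuous map $G:[-3,3]^d\to\mathbb R^d$ has a zero if, for every $i$, $G_i\le0$ on the face $z_i=-3$ and $G_i\ge0$ on the face $z_i=3$.

The following notion replaces Halkin's two assumptions.

**Definition 2.1.** Let $x_0\in H\cap Q$, let $k\ge1$ be an integer and let $L:\mathbb R^n\to\mathbb R^r$ be linear. Put $Q_t=Q\cap B(x_0,t)$. We say that $h$ is *$k$-thinly differentiable on $Q$ at $x_0$ with derivative $L$* if, for every $\varepsilon>0$ and all sufficiently small $t>0$, there are sets $D\subset E\subset Q_t$ such that:

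1. the restriction of $h$ to $Q_t\setminus D$ is continuous;
2. $|h(x)-L(x-x_0)|\le\varepsilon t$ for all $x\in Q_t\setminus E$;
3. there is a continuous map $\pi:E\to\mathbb R^n$ with $|\pi(x)-x|\le\varepsilon t$ on $E$ and
$$\mathcal H^k_\infty(\pi(D))\le\varepsilon t^k,\qquad \mathcal H^{k+1}_\infty(\pi(E))\le\varepsilon t^{k+1}.$$

The sets $D$ and $E$ need not be closed or measurable. Taking $\pi$ to be the identity allows sets of small content. A general $\pi$ also allows sets of large measure that can be collapsed by a small displacement. We do not claim that $L$ is unique, and our results hold for every admissible $L$. A map satisfying Halkin's assumptions is $k$-thinly differentiable for every $k$, with $D=E=\emptyset$.

The next lemma is a standard neighborhood extension argument. It will reduce arbitrary exceptional sets to compact ones.

**Lemma 2.2.** *Let $X$ be a metric space and $Y\subset X$. Let $\varphi:Y\to\mathbb R^r\setminus\{0\}$ and $\eta:Y\to(0,\infty)$ be continuous. Then there are an open set $U\supset Y$ and a continuous map $\hat\varphi:U\to\mathbb R^r\setminus\{0\}$ with $|\hat\varphi-\varphi|<\eta$ on $Y$.*

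**Proof.** For $a\in Y$ choose $\rho_a>0$ such that
$$|\varphi(z)-\varphi(a)|<\min\{\eta(z),|\varphi(a)|\}$$
for all $z\in Y$ within distance $2\rho_a$ of $a$. Let $U$ be the union of the open balls with centers $a$ and radii $\rho_a$. Take a locally finite partition of unity $(\theta_a)$ on $U$ subordinate to these balls, and put $\hat\varphi=\sum_a\theta_a\varphi(a)$.

Fix $x\in U$. Among the finitely many $a$ with $\theta_a(x)>0$, let $b$ have the largest radius. All these points $a$ lie within $2\rho_b$ of $b$. Hence $|\hat\varphi(x)-\varphi(b)|<|\varphi(b)|$, and $\hat\varphi(x)\ne0$. If $x\in Y$, all these points also satisfy $|\varphi(a)-\varphi(x)|<\eta(x)$, which gives the estimate. □

A point $x$ is a Lebesgue point of $u$, with value $u^*(x)$, if the mean of $|u-u^*(x)|$ over $B(x,\rho)$ tends to $0$ as $\rho\to0$. The following fact is known.

**Lemma 2.3.** *Let $d\ge2$, $0<s\le d$ and $1\le q<\infty$. Suppose that $q>d-s$, or that $q=1$ and $s=d-1$. Let $\varepsilon>0$. If $u\in W^{1,q}(\mathbb R^d;\mathbb R^r)$ has sufficiently small norm, there is a set $G\subset B(0,1)$ with $\mathcal H^s_\infty(G)\le\varepsilon$ such that $B(0,1)\setminus G$ consists of Lebesgue points, and the restriction of $u^*$ to it is continuous and bounded by $\varepsilon$.*

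**Proof.** Suppose first that $q>d-s$. We may assume that $N=\int(|u|^q+|\nabla u|^q)>0$. Let $G$ be the set of $x\in B(0,1)$ such that
$$\int_{B(x,\rho)}(|u|^q+|\nabla u|^q)>N^{1/2}\rho^s\quad\text{for some }\rho\in(0,1].$$
Vitali's covering lemma gives $\mathcal H^s_\infty(G)\le10^sN^{1/2}$.

Let $x\in B(0,1)\setminus G$. The mean of $|u|$ over $B(x,1)$ is at most $cN^{1/(2q)}$. By Poincaré's inequality, the mean oscillation of $u$ over $B(x,\rho)$ is at most $cN^{1/(2q)}\rho^\alpha$, where $\alpha=1-(d-s)/q>0$. Summing over dyadic radii, we see that the means of $u$ converge uniformly on $B(0,1)\setminus G$ to a function bounded by $cN^{1/(2q)}$, and that these points are Lebesgue points. The means are continuous in $x$, so the assertion follows.

For $q=1$ and $s=d-1$, we combine three published results. Outside a set of arbitrarily small $1$-capacity, all points are Lebesgue points and the restriction of $u^*$ is continuous [18, Section 4.8]. The $1$-capacity of $\{|u^*|>\varepsilon\}$ is at most $c\varepsilon^{-1}\int|\nabla u|$ [18, Section 4.8]. Finally, $\mathcal H^{d-1}_\infty$ is bounded by a constant times the $1$-capacity (the boxing inequality, see [19]). □

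## 3. A Lyusternik type theorem with exceptional sets

For a convex set $Q$, a point $x_0\in Q$ and a linear map $L:\mathbb R^n\to\mathbb R^r$, the regularity condition of [3] is

$$\text{(RC)}\qquad 0\in L^T\nu+N(Q,x_0)\ \Longrightarrow\ \nu=0.$$

The proof of the main theorem rests on Lemmas 3.1 and 3.3. The first is essentially contained in [3].

**Lemma 3.1.** *If* (RC) *holds, then $L(\operatorname{cone}(Q-x_0))=\mathbb R^r$ and*
$$\operatorname{cl}[\operatorname{Ker}L\cap\operatorname{ri}\operatorname{cone}(Q-x_0)]=\operatorname{cl}[\operatorname{Ker}L\cap\operatorname{cone}(Q-x_0)]=\operatorname{Ker}L\cap T(Q,x_0).$$

**Proof.** By (RC), the convex cone $L(\operatorname{cone}(Q-x_0))$ has polar $\{0\}$, so it is $\mathbb R^r$. Linear maps commute with ri [20, Theorem 6.6], so $\operatorname{Ker}L$ meets $\operatorname{ri}\operatorname{cone}(Q-x_0)$. The equalities now follow from [20, Corollary 6.5.1]. □

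**Theorem 3.2.** *Assume that:*

(a) *$Q\subset\mathbb R^n$ is convex, $x_0\in H\cap Q$ and $k=\dim Q-r\ge1$;*

(b) *$h$ is $k$-thinly differentiable on $Q$ at $x_0$ with derivative $L$;*

(c) *$L$ satisfies* (RC).

*Then*
$$\operatorname{cl}[\operatorname{Ker}L\cap\operatorname{cone}(Q-x_0)]=\operatorname{Ker}L\cap T(Q,x_0)\subset A(H\cap Q,x_0).\tag{1}$$
*If $h$ is also Fréchet differentiable at $x_0$ with $\nabla h(x_0)=L$, then*
$$\operatorname{cl}[\operatorname{Ker}L\cap\operatorname{cone}(Q-x_0)]=A(H\cap Q,x_0)=T(H\cap Q,x_0)=\operatorname{Ker}L\cap T(Q,x_0).\tag{2}$$

The restriction $k\ge1$ excludes only a trivial case. Indeed, (RC) implies $k\ge0$, and for $k=0$ it implies $\operatorname{Ker}L\cap T(Q,x_0)=\{0\}$.

In the next lemma the points of $C=[-3,3]^r\times[-3,3]^k$ are written $z=(y,w)$, and diameters are measured in the maximum norm.

**Lemma 3.3.** *Let $D\subset E\subset C$. Let $\varphi:C\setminus D\to\mathbb R^r$ and $\pi:E\to\mathbb R^r\times\mathbb R^k$ be continuous. Suppose that*
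$$\|\varphi(z)-y\|\le\tfrac14\ \text{ on }C\setminus E,\qquad \|\pi(z)-z\|\le\tfrac14\ \text{ on }E,$$
$$\mathcal H^k_\infty(\pi(D))+\mathcal H^{k+1}_\infty(\pi(E))<1.$$
*Then $\varphi$ has a zero in $C\setminus D$.*

**Proof.** Write $\pi=(\pi_1,\pi_2)$. The maps $(y,w)\mapsto w$ and $(y,w)\mapsto(\|y\|,w)$ do not increase diameters, and a subset of $\mathbb R^j$ of diameter $a$ has outer measure at most $a^j$. Since $(1,2)\times(0,1)^k$ has measure $1$, it contains a point $(\rho,b)$ such that
$$\pi_2(z)\ne b\ \text{ for }z\in D,\qquad(\|\pi_1(z)\|,\pi_2(z))\ne(\rho,b)\ \text{ for }z\in E.\tag{3}$$

Suppose that $\varphi$ has no zero. By Lemma 2.2 there are a compact set $Z\subset D$ and a continuous map $\hat\varphi:C\setminus Z\to\mathbb R^r\setminus\{0\}$ with $\|\hat\varphi-\varphi\|<\frac14$ on $C\setminus D$. The set
$$E'=Z\cup\{z\in C\setminus Z:\|\hat\varphi(z)-y\|\ge\tfrac12\}$$
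is compact and contained in $E$. By Tietze's theorem, applied to the components of $\pi(z)-z$, the restriction of $\pi$ to $E'$ extends to a continuous map $\hat\pi=(\hat\pi_1,\hat\pi_2)$ on $C$ with $\|\hat\pi(z)-z\|\le\frac14$.

Consider the compact sets
$$Y=\{z\in C:\hat\pi_2(z)=b,\ \|\hat\pi_1(z)\|\le\rho\},\qquad W=\{z\in C:\|\hat\pi_1(z)\|\ge\rho\}.$$
By (3), $Y$ does not meet $Z$, and $Y\cap W$ does not meet $E'$. Hence $e=\hat\varphi-\hat\pi_1$ is continuous on $Y$, and $\|e\|\le\frac34$ on $Y\cap W$. We extend $e$ continuously from $Y\cap W$ to $W$, keeping this bound. This defines $e$ on $Y\cup W$, and we then extend it continuously to $C$. Put
$$G(z)=\big(\hat\pi_1(z)+e(z),\ \hat\pi_2(z)-b\big).$$

The faces $y_i=\pm3$ lie in $W$, so on them the corresponding component of $G$ differs from $y_i$ by at most $1$. On the faces $w_j=\pm3$, the corresponding component differs from $w_j$ by at most $\frac54$. By the Poincaré–Miranda theorem, $G(z)=0$ for some $z\in C$.

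This point is not in $W$, because $\|\hat\pi_1\|>1>\|e\|$ there. Since $\hat\pi_2(z)=b$, it belongs to $Y$. Therefore $\hat\varphi(z)=\hat\pi_1(z)+e(z)=0$, a contradiction. □

**Proof of Theorem 3.2.** We may assume that $x_0=0$. Let $V=\operatorname{lin}Q$. By Lemma 3.1, $L(V)=\mathbb R^r$, so there is a linear isomorphism $J:\mathbb R^r\times\mathbb R^k\to V$ with $LJ(y,w)=y$.

Fix $v\in\operatorname{Ker}L\cap\operatorname{ri}\operatorname{cone}Q$ and put $\kappa=|v|+1$. Let $\sigma>0$ be so small that
$$v+\sigma J(C)\subset\operatorname{cone}Q\cap B(0,\kappa).$$
Define
$$a_t(z)=tv+\sigma tJz,\qquad\varphi_t(z)=\frac{h(a_t(z))}{\sigma t}.\tag{4}$$
The set $v+\sigma J(C)$ has finitely many vertices, and $Q$ is convex and contains $0$. Hence $a_t(C)\subset Q\cap B(0,\kappa t)$ for all small $t$. Note also that $La_t(z)=\sigma ty$.

We claim that $\varphi_t$ has a zero in $C$ for all small $t$. Take $D$, $E$ and $\pi$ from Definition 2.1 at the radius $\kappa t$, with $\varepsilon$ to be chosen. Let $P$ be the orthogonal projection onto $V$, and put
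$$D_t=C\cap a_t^{-1}(D),\qquad E_t=C\cap a_t^{-1}(E),\qquad\pi_t=a_t^{-1}\circ P\circ\pi\circ a_t.$$
The restriction of $\varphi_t$ to $C\setminus D_t$ is continuous, and $\|\varphi_t(z)-y\|\le\varepsilon\kappa/\sigma$ on $C\setminus E_t$. The map $a_t^{-1}\circ P$ has Lipschitz constant at most $c/(\sigma t)$, with $c$ depending only on $J$. Consequently $\|\pi_t(z)-z\|\le c\varepsilon\kappa/\sigma$ on $E_t$, and
$$\mathcal H^k_\infty(\pi_t(D_t))\le\varepsilon(c\kappa/\sigma)^k,\qquad\mathcal H^{k+1}_\infty(\pi_t(E_t))\le\varepsilon(c\kappa/\sigma)^{k+1}.$$
We can therefore choose $\varepsilon$, independently of $t$, so that Lemma 3.3 applies. This proves the claim.

It follows that $\operatorname{dist}(tv,H\cap Q)\le\sigma t\max_{z\in C}|Jz|$ for all small $t$. Since $\sigma$ is arbitrarily small, $v\in A(H\cap Q,0)$. Taking closures and using Lemma 3.1, we obtain (1).

If $h$ is Fréchet differentiable at $x_0$ with derivative $L$, then
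$$A(H\cap Q,x_0)\subset T(H\cap Q,x_0)\subset\operatorname{Ker}L\cap T(Q,x_0),$$
and (2) follows. □

The theorem of Jiménez and Novo corresponds to $D=\emptyset$ in part (i) of the next result.

**Corollary 3.4.** *Assume* (a) *and* (c) *of Theorem 3.2, and let $U$ be a neighborhood of $x_0$.*

(i) *Suppose that $h$ is Fréchet differentiable at $x_0$ with derivative $L$, and that its restriction to $(Q\cap U)\setminus D$ is continuous, where*
$$\dim D<k\qquad\text{or}\qquad\mathcal H^k_\infty(D\cap B(x_0,t))=o(t^k).$$
*Then* (2) *holds.*

(ii) *Suppose that the restriction of $h$ to $Q\cap U$ is continuous and that, for every $\varepsilon>0$,*
$$\mathcal H^{k+1}_\infty\big(\{x\in Q\cap B(x_0,t):|h(x)-L(x-x_0)|>\varepsilon t\}\big)=o(t^{k+1}).$$
*Then* (1) *holds.*

**Proof.** We check Definition 2.1. In (ii), the first exceptional set is empty, the second is the displayed set, and $\pi$ is the identity.

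In (i), we take both exceptional sets equal to $X=D\cap Q_t$. Under the content assumption, $\pi$ is again the identity, because $\mathcal H^{k+1}_\infty(X)\le2t\,\mathcal H^k_\infty(X)$.

Suppose that $\dim D<k$. The bounded set $X$ has a finite cover by nonempty relatively open sets $X_i$ of diameter at most $\varepsilon t$, with no point in more than $k$ of them. Choose points $x_i\in X_i$ and a subordinate partition of unity $(\theta_i)$, and put $\pi=\sum_i\theta_ix_i$. Then $|\pi(x)-x|\le\varepsilon t$, and $\pi(X)$ lies in a finite union of simplices of dimension at most $k-1$. Both contents are therefore zero. □

We turn to Sobolev maps. Here no pointwise differentiability is assumed.

**Theorem 3.5.** *Assume* (a) *and* (c) *of Theorem 3.2, and let $1\le q<\infty$. Suppose that, on a neighborhood of $x_0$ in $\operatorname{aff}Q$, the map $h$ is of class $W^{1,q}$ and agrees with $h^*$ at every Lebesgue point. Suppose also that $x_0$ is a Lebesgue point of $h$ and that*
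$$\lim_{t\to0^+}t^{-\dim Q}\int_{B(x_0,t)\cap\operatorname{aff}Q}|\nabla h-L|^q=0,\tag{5}$$
*where derivatives, measure and Lebesgue points are relative to $\operatorname{aff}Q$. Then* (1) *holds in each of the following cases:*

(i) *$q\ge r$;*

(ii) *$h$ is continuous on that neighborhood, and either $q>r-1$ or $r=2$.*

*For no $r,k\ge1$ can either range of $q$ be enlarged.*

The case $q=r\ge2$ needs a separate argument, which we give first.

**Lemma 3.6.** *Let $r\ge2$ and $k\ge1$. There is $\delta>0$ such that every $u\in W^{1,r}(\mathbb R^r\times\mathbb R^k;\mathbb R^r)$ of norm less than $\delta$ has a Lebesgue point $(y,w)\in[-2,2]^{r+k}$ with $y+u^*(y,w)=0$.*

**Proof.** *Choice of $w$.* Let $M(y,w)$ be the Hardy–Littlewood maximal function of $|\nabla u(y,\cdot)|$, taken over cubes in $\mathbb R^k$ centered at $w$. Since $r>1$, the maximal theorem and Fubini's theorem show that $M$ has $L^r$ norm at most $c\delta$. Fix $w\in[-1,1]^k$ such that $m=M(\cdot,w)$ has $L^r(\mathbb R^r)$ norm at most $c\delta$.

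Let $K(y,\rho)$ be the cube with center $(y,w)$ and half-side $\rho$, and let $u_\rho(y)$ be the mean of $u$ over it. The Poincaré and Hölder inequalities give
$$\frac1{|K(y,\rho)|}\int_{K(y,\rho)}|u-u_\rho(y)|\le c\rho^{1-r}\int_{\|y'-y\|<\rho}m(y')\,dy'\le c\Big(\int_{\|y'-y\|<\rho}m(y')^r\,dy'\Big)^{1/r}.\tag{6}$$

For a closed box $R\subset\mathbb R^r$ with longest side $\ell$, let $R^+$ be its $2\ell$-neighborhood in the maximum norm. Let $e(R)$ be the $L^r(R^+)$ norm of $m$. If $y,y'\in R$, both $K(y,\ell)$ and $K(y',\ell)$ lie in $K(y,2\ell)$. So (6) gives
$$|u_\ell(y)-u_\ell(y')|\le c\,e(R)\qquad(y,y'\in R).\tag{7}$$

*Good sections.* Let $I$ be an interval of length at least $\ell/4$ in the $i$-th side of $R$. Integrate $m^r1_{R^+}$ over all variables except $y_i$, and apply the weak type maximal inequality to the resulting function of one variable. We obtain $a\in I$ such that
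$$\int_{R^+\cap\{|y_i-a|<\rho\}}m^r\le c\,e(R)^r\rho/\ell\qquad\text{for all }\rho>0.$$
We call $R\cap\{y_i=a\}$ a good section of $R$. For $y$ in it and $\rho\le\ell$, the right-hand side of (6) is at most $c\,e(R)(\rho/\ell)^{1/r}$. Summing over dyadic radii shows that $(y,w)$ is a Lebesgue point of $u$ and that
$$|u^*(y,w)-u_\rho(y)|\le c\,e(R)(\rho/\ell)^{1/r}\qquad(0<\rho\le\ell).\tag{8}$$
In particular, $\Phi(y)=y+u^*(y,w)$ is continuous on every good section. If $\Phi$ vanishes on one of the sections chosen below, we are done. So we assume that it does not.

*Nested boxes.* Let $R_0=[-2,2]^r$. For each $i$, choose two good sections of $R_0$, with $a\in[-2,-1]$ and $a\in[1,2]$. They bound a box $R_1$. By (8) with $\rho=\ell=4$, and since $|u_4|\le c\delta$, we have $|u^*(y,w)|\le c\delta$ on $\partial R_1$. We fix $\delta$ so that this is less than $1$. As $\|y\|\ge1$ on $\partial R_1$, the boundary map $\Phi|_{\partial R_1}$ has degree $1$ with respect to $0$.

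Suppose that $\Phi|_{\partial R_j}$ has nonzero degree. Cut $R_j$ by a good section through the middle third of a longest side. By additivity of the degree, one of the two pieces has nonzero boundary degree, and we call it $R_{j+1}$. The longest sides $\ell_j$ satisfy $\ell_j\to0$ and $\ell_j/3\le\ell_{j+1}\le\ell_j$. Hence $e(R_j)\to0$, and the boxes have a single common point $\bar y$.

Each face of $R_j$ lies in a good section of some $R_i$ with $i<j$. By (7) and (8), $\Phi(\partial R_j)$ lies in the ball with center $\bar y+u_{\ell_j}(\bar y)$ and radius
$$c\Big(\ell_j+e(R_j)+\max_{i<j}e(R_i)(\ell_j/\ell_i)^{1/r}\Big).$$
This radius tends to $0$. The ball contains $0$, since otherwise the degree would vanish. Thus $u_{\ell_j}(\bar y)\to-\bar y$.

By (6), the mean of $|u+\bar y|$ over $K(\bar y,\ell_j)$ tends to $0$. Since $\ell_{j+1}\ge\ell_j/3$, the same holds for all radii tending to $0$. So $(\bar y,w)$ is a Lebesgue point with value $-\bar y$. □

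**Proof of Theorem 3.5.** Let $x_0=0$, $V=\operatorname{lin}Q$ and $d=r+k$. By (5) and Poincaré's inequality, the mean oscillation of $h-L$ over $B(0,t)\cap V$ is $o(t)$. The means of $h-L$ tend to $h(0)=0$, so summing over the radii $2^{-j}t$ shows that they are $o(t)$ as well. Using Poincaré's inequality once more, we obtain
$$u_t(x):=\frac{h(tx)}t-Lx\longrightarrow0\quad\text{in }W^{1,q}\text{ on every ball of }V.\tag{9}$$
When applying Lemmas 2.3 and 3.6, we multiply by a fixed smooth cutoff function equal to $1$ near the ball or cube in question.

Suppose that $q\ge r\ge2$, and let $v$, $\sigma$ and $\varphi_t$ be as in (4). By (9), $\varphi_t(z)-y\to0$ in $W^{1,r}$ on bounded sets. For all small $t$, Lemma 3.6 gives a Lebesgue point $z\in C$ of $\varphi_t$ with value $0$. Then $a_t(z)$ is a Lebesgue point of $h$ with value $0$, so $h(a_t(z))=0$. The rest of the proof of (1) is unchanged.

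In the remaining cases we check Definition 2.1, with $\pi$ the identity. If $r=1$, apply Lemma 2.3 to $u_t$ with $s=k=d-1$, and take $D=E=Q\cap tG$. In case (ii), apply it with $s=k+1=d-(r-1)$, and take $D=\emptyset$ and $E=Q\cap tG$. Theorem 3.2 then gives (1).

The exponents not covered are $1\le q<r$ in (i), and $1\le q\le r-1$ with $r\ge3$ in (ii). Counterexamples for them are given in Remark 3.7(1) and (2). □

**Remark 3.7.** In the following examples $Q=\mathbb R^r\times\mathbb R^k$, $x_0=0$ and $L(y,w)=y$, so (RC) holds. We write $e_1$ for the first unit vector of $\mathbb R^r$.

(1) *The dimension $k$ is optimal for continuity.* This example is of the same kind as that of Fernández [11]. Put
$$h(y,w)=y+|w|^2\frac y{|y|}\quad(y\ne0),\qquad h(0,w)=|w|^2e_1.$$
The map $h$ is Fréchet differentiable at $0$ and continuous outside $D=\{0\}\times\mathbb R^k$. But $H=\{0\}$, so (1) fails. Hence Corollary 3.4(i) is false with $\dim D\le k$, with $O(t^k)$ in place of $o(t^k)$, or with any content exponent $s>k$.

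If $r\ge2$, then $|\nabla h-L|\le c(|w|+|w|^2/|y|)$. So for $1\le q<r$ we have $h\in W^{1,q}_{\rm loc}$, and (5) holds. The nonzero points of $D$ are not Lebesgue points. Thus Theorem 3.5(i) fails for these $q$.

(2) *The dimension $k+1$ is optimal for differentiability when $r\ge2$.* Write $y=(y_1,y')$ with $y'\in\mathbb R^{r-1}$, and let $\chi(s)=\min\{1,\max\{s,0\}\}$. Near the origin put
$$h(y,w)=(y_1-u(y',w),\,y'),\qquad u(y',w)=|w|\,\chi\Big(\frac{\log|y'|}{\log|w|}-2\Big),$$
with $u(0,w)=|w|$ and $u(y',0)=0$. Then $h$ is continuous, and near $0$ we have $H=\{y'=0,\ y_1=|w|\}$. This cone meets $\operatorname{Ker}L$ only at $0$, so (1) fails.

We have $h=L$ outside $E=\{|y'|<|w|^2\}$. The set $E\cap B(0,t)$ is covered by $O(t^{-k-1})$ cubes of side $t^2$. Its $s$-content is therefore $O(t^{k+1})$ for $s=k+1$, and $o(t^s)$ for every $s>k+1$. So neither the exponent nor the order of smallness in Corollary 3.4(ii) can be relaxed.

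Now let $r\ge3$ and $q=r-1$. The function $u$ is locally Lipschitz where $w\ne0$. It equals $|w|$ for $|y'|\le|w|^3$ and vanishes for $|y'|\ge|w|^2$. Between these regions,
$$|\nabla u|\le c\Big(1+\frac{|w|}{|y'|\,\big|\log|w|\big|}\Big).$$
Hence
$$\int_{\mathbb R^{r-1}}|\nabla u|^q\,dy'\le c\Big(|w|^{2q}+|w|^q\big|\log|w|\big|^{1-q}\Big)=o(|w|^q).$$
Integrating in $y_1$ and $w$, we find that $h$ is of class $W^{1,r-1}$ near $0$ and satisfies (5). Thus Theorem 3.5(ii) fails for $1\le q\le r-1$.

(3) *Corollary 3.4(i) covers maps that are discontinuous almost everywhere and on every segment.* Fix a coordinate $i$ in $\mathbb R^n$, an interval $[\alpha,\beta]$ with rational endpoints and an integer $M\ge1$. Consider the lines $s\mapsto a+sb$ with $a_i=0$, $b_i=1$ and $|a|,|b|\le M$. Their parameters form a compact set, which is a continuous image $s\mapsto(a(s),b(s))$ of a Cantor set $\Sigma\subset[\alpha,\beta]$. The set $\{a(s)+sb(s):s\in\Sigma\}$ is homeomorphic to $\Sigma$. It meets each of these lines at a point whose $i$-th coordinate lies in $[\alpha,\beta]$.

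Take all the sets so obtained, together with countably many products of Cantor sets whose union has full measure. Call them $C_1,C_2,\dots$. Their union $D$ has dimension zero, has full measure and meets every nondegenerate segment. Put
$$h(x)=Lx+|x|^2\sum_{j\ge1}4^{-j}\psi_j(x)\,e_1,$$
where $\psi_j(x)=\sin(1/\operatorname{dist}(x,C_j))$ outside $C_j$ and $\psi_j=0$ on $C_j$. This map is Fréchet differentiable at $0$ and continuous at every point outside $D$. So (2) holds.

Let $x\in D\setminus\{0\}$, and let $j$ be the first index with $x\in C_j$. Along any segment through $x$, the $j$-th term of the series has oscillation $2\cdot4^{-j}$ at $x$. The earlier terms are continuous at $x$, and the tail has oscillation at most $\frac23\cdot4^{-j}$. So $h$ is discontinuous at $x$ along that segment. In particular, the theorem of [3] applies to no restriction of $h$ to an affine subspace of positive dimension.

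## 4. Optimality conditions under a convex set constraint

We now apply Section 3 to (P), following the scheme of [3]. In this section and the next, $x_0\in S\cap Q$, and $f$ and $g$ are Lipschitz near $x_0$. We write $d^0$ and $\partial_{Cl}$ for the Clarke derivative and subdifferential [21], and $J_0$ for the set of active inequalities. Put
$$C_0(S)=\{v\in\operatorname{Ker}L:d^0g_j(x_0,v)<0,\ j\in J_0\},\qquad C_0(f)=\{v:d^0f_i(x_0,v)<0,\ i=1,\dots,p\}.$$
The point $x_0$ is a weak local Pareto minimum if no feasible point near $x_0$ decreases all the $f_i$ strictly.

We say that $h$ is *admissible on $Q$* if hypothesis (a) of Theorem 3.2 holds and $h$ satisfies either hypothesis (b) of that theorem or the assumptions on $h$ in one of the two cases of Theorem 3.5. Condition (RC) is not part of this definition.

**Theorem 4.1.** *If $h$ is admissible on $Q$ and* (RC) *holds, then*
$$C_0(S)\cap T(Q,x_0)\subset A(S\cap Q,x_0).$$

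**Proof.** Let $v$ belong to the left-hand side. By (1), there are points $\gamma(t)=x_0+tv+o(t)$ in $H\cap Q$. Every function $\psi$ that is Lipschitz near $x_0$ satisfies
$$\limsup_{t\to0^+}\frac{\psi(\gamma(t))-\psi(x_0)}t\le d^0\psi(x_0,v).\tag{10}$$
Thus $g_j(\gamma(t))<0$ for $j\in J_0$ and small $t$. The inactive inequalities hold by continuity. □

**Lemma 4.2.** *Let $\Gamma$ be a nonempty convex cone with $C_0(S)\cap C_0(f)\cap\Gamma=\emptyset$. Then there is $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ and*
$$0\in\sum_{i=1}^p\lambda_i\partial_{Cl}f_i(x_0)+\sum_{j\in J_0}\mu_j\partial_{Cl}g_j(x_0)+L^T\nu+\Gamma^*.\tag{11}$$
*If $L(\Gamma)=\mathbb R^r$, we can take $(\lambda,\mu)\ne0$. If in addition $C_0(S)\cap\Gamma\ne\emptyset$, we can take $\lambda\ne0$.*

**Proof.** Consider the triples $(\alpha,\beta,Lv)$ with $v\in\Gamma$, $\alpha_i>d^0f_i(x_0,v)$ for all $i$, and $\beta_j>d^0g_j(x_0,v)$ for $j\in J_0$. They form a convex set that does not contain $0$. Separation gives $(\lambda,\mu,\nu)\ne0$, with $(\lambda,\mu)\ge0$, such that
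$$\sum_i\lambda_id^0f_i(x_0,v)+\sum_{j\in J_0}\mu_jd^0g_j(x_0,v)+\langle\nu,Lv\rangle\ge0\qquad(v\in\Gamma).\tag{12}$$
The finite sublinear function on the left attains its minimum over $\operatorname{cl}\Gamma$ at $0$. The convex sum rule gives (11).

If $L(\Gamma)=\mathbb R^r$ and $(\lambda,\mu)=0$, then (12) forces $\nu=0$, which is impossible. If $\lambda=0$ and $\mu\ne0$, any $v\in C_0(S)\cap\Gamma$ violates (12). □

**Theorem 4.3.** *Let $h$ be admissible on $Q$, and let $x_0$ be a weak local Pareto minimum of* (P). *Then:*

(i) *There is $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ satisfying* (11) *with $\Gamma^*=N(Q,x_0)$.*

(ii) *If* (RC) *holds, then $C_0(S)\cap C_0(f)\cap T(Q,x_0)=\emptyset$, and we can take $(\lambda,\mu)\ne0$.*

(iii) *If* (RC) *holds and $C_0(S)\cap(Q-x_0)\ne\emptyset$, we can take $\lambda\ne0$.*

**Proof.** If (RC) fails, (i) holds with $(\lambda,\mu)=0$. Suppose that (RC) holds. For any $v\in C_0(S)\cap C_0(f)\cap T(Q,x_0)$, Theorem 4.1 and (10) would give feasible points $\gamma(t)\to x_0$ with $f_i(\gamma(t))<f_i(x_0)$ for all $i$. So this intersection is empty. Now apply Lemma 4.2 with $\Gamma=T(Q,x_0)$, noting that $L(\Gamma)=\mathbb R^r$ by Lemma 3.1. □

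## 5. Optimality conditions under an arbitrary set constraint

Let $Q$ be any set. As in [3], $\mathrm{IT}_s(Q,x_0)$ is the open cone of vectors $v$ for which there are $\varepsilon>0$ and $t_j\to0^+$ with $x_0+t_jB(v,\varepsilon)\subset Q$ for all $j$.

**Theorem 5.1.** *Let $n>r$, let $h$ be admissible on $\mathbb R^n$, and let $x_0$ be a weak local Pareto minimum of* (P). *Put $\Gamma=\mathrm{IT}_s(Q,x_0)$. Then:*

(i) *If $L$ is onto, $C_0(S)\cap C_0(f)\cap\Gamma=\emptyset$.*

(ii) *If $\Gamma$ is nonempty and convex,* (11) *holds for some $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$.*

(iii) *If $\Gamma$ is convex, $L$ is onto and $C_0(S)\cap\Gamma\ne\emptyset$, we can take $\lambda\ne0$.*

**Proof.** (i) Suppose that $v$ lies in the intersection. Theorem 4.1, applied on $\mathbb R^n$, gives points $\gamma(t)=x_0+tv+o(t)$ in $S$. For large $j$ we have $\gamma(t_j)\in x_0+t_jB(v,\varepsilon)\subset Q$. By (10), these points contradict weak minimality.

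(ii) If $L$ is not onto, take $(\lambda,\mu)=0$ and $\nu\ne0$ with $L^T\nu=0$. Otherwise use (i) and Lemma 4.2.

(iii) The open cone $\Gamma$ meets $\operatorname{Ker}L$ and $L$ is onto, so $L(\Gamma)=\mathbb R^r$. The last assertion of Lemma 4.2 applies. □

## 6. Final remarks

The size conditions in Corollary 3.4(i) are optimal in their scales, but they are not necessary for an individual set $D$. The next result gives the exact condition: discontinuities on $D$ are harmless precisely when the solutions of continuous equations can be found outside $D$.

Fix $Q$, $x_0\in Q$ and $L$. Let $\mathcal F_D$ be the class of maps $h$, defined near $x_0$ in $Q$, that satisfy $h(x)=L(x-x_0)+o(|x-x_0|)$ and $h(x_0)=0$, and whose restriction to the complement of $D$ is continuous.

**Proposition 6.1.** *For $D\subset Q$ and $v\ne0$, the following are equivalent:*

(i) *$v\in A(H\cap Q,x_0)$ for every $h\in\mathcal F_D$;*

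(ii) *$v\in A((H\cap Q)\setminus D,x_0)$ for every $h\in\mathcal F_\emptyset$.*

**Proof.** Let $x_0=0$. To deduce (ii) from (i), redefine a given $h\in\mathcal F_\emptyset$ as $|x|^2e_1$ on $H\cap D$. The new map belongs to $\mathcal F_D$, and its nonzero zeros lie in $H\setminus D$.

For the converse, let $h\in\mathcal F_D$. It suffices to find $\tilde h\in\mathcal F_\emptyset$ whose zeros lie in $H\cup D$. Let $X$ be a small punctured neighborhood of $0$ in $Q$, and let $\beta(s)$ be the supremum of $|h(x)-Lx|/|x|$ over $x\in X$ with $|x|\le s$. The function
$$\omega(x)=|x|^2+\int_{|x|}^{2|x|}\beta(s)\,ds$$
is continuous and $o(|x|)$, and $|h(x)-Lx|<\omega(x)$ on $X$.

Apply Lemma 2.2 to $h$ on $X\setminus(H\cup D)$, with $\eta=\omega$. After shrinking the resulting open set $U\subset X$, which still contains $X\setminus(H\cup D)$, we have a continuous map $\hat h$ on $U$, without zeros, such that $|\hat h(x)-Lx|<2\omega(x)$.

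Choose continuous functions $\theta,\chi:X\to[0,1]$ such that $\theta>0$ exactly on $U$, $\chi=1$ where $|Lx|\le2\omega$, and $\chi=0$ where $|Lx|\ge3\omega$. Put $\tilde h(0)=0$ and
$$\tilde h(x)=(1-\chi(x))Lx+\chi(x)\theta(x)\hat h(x),$$
with $\theta\hat h=0$ outside $U$. Since $\hat h$ is bounded, $\tilde h$ is continuous on $X$. Moreover $|\tilde h(x)-Lx|\le8\omega(x)$, so $\tilde h\in\mathcal F_\emptyset$.

Let $x\in U$. If $\chi(x)=1$, then $\tilde h(x)=\theta(x)\hat h(x)\ne0$. If $\chi(x)<1$, then $|Lx|>2\omega(x)$, so $\langle\hat h(x),Lx\rangle>0$ and $\langle\tilde h(x),Lx\rangle>0$. Hence all zeros of $\tilde h$ lie in $H\cup D$. □

The number of equations enters Theorem 3.2 only through $k=\dim Q-r$, so larger sets $Q$ tolerate larger exceptional sets. Let $Q$ be an infinite-dimensional convex subset of a normed space. Let $h$ be Fréchet differentiable at $x_0\in H\cap Q$, with derivative $L$ satisfying $L(\operatorname{cone}(Q-x_0))=\mathbb R^r$. Suppose that its restriction to $Q\setminus D$ is continuous, where $D$ has any finite covering dimension. Then every $v\in\operatorname{Ker}L\cap(Q-x_0)$ is attainable for $H\cap Q$. Indeed, we can choose a polytope in $Q$ that contains $x_0$ and $x_0+v$, satisfies (RC) and has dimension greater than $r+\dim D$, and apply Corollary 3.4(i) to it.

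Finally, (1) cannot be strengthened to (2) under thin differentiability alone. Redefining a linear map as $0$ on a sequence of points tending to $x_0$ preserves Definition 2.1, and it can add any direction of $T(Q,x_0)$ to $T(H\cap Q,x_0)$.
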